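\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\twc}{\tau_{\mathrm{wc}}}

\begin{document}

\title{Over-Relaxed ADMM Is Optimal\\ on Randomly Rotated Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fran\c{c}a and Bento gave an explicit worst-case rate for the over-relaxed Alternating Direction Method of Multipliers (ADMM) and argued that it is close to optimal. We prove that ADMM is optimal in a much stronger sense: separately for each pair of objective functions. Take any smooth, strongly convex $f$ and any convex $g$ on $\mathbb{R}^n$, and couple them through a uniformly random orthogonal matrix. Neither function needs to be quadratic or separable. As $n\to\infty$, we find exactly the least error that any algorithm can reach in $t$ rounds of products with this matrix, even with unlimited computation and $o(n)$ products per round. ADMM with two constant penalties and a Gaussian start has twice this squared error at every fixed $t$, and a smoothed variant attains it. The resulting rate is explicit. It never exceeds the worst-case rate, and in natural examples the number of iterations is bounded or logarithmic in the condition number. We close by comparing it with the rate of Gradient Descent (GD).
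\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{problem}
\begin{split}
\text{minimize}&\quad f(x)+g(z)\\
\text{subject to}&\quad Ux-z=0
\end{split}
\end{equation}
for $x,z\in\mathbb{R}^n$ and large $n$, and we denote its solution by $(x_*,z_*)$. We write $\|\cdot\|$ for the Euclidean norm and $\prox_g(\zeta)=\argmin_z g(z)+\frac12\|z-\zeta\|^2$. Errors are measured in the normalized inner product and norm
\[
\ip ab=a^Tb/n,\qquad |a|^2=\ip aa .
\]
The following conditions are always in force.

\begin{assumption}\label{assumption}
The constants $0<m\le L$ and $K$ do not depend on $n$, and $\kappa=L/m$.
\begin{enumerate}
\item $f$ is $m$-strongly convex with $L$-Lipschitz gradient, and $g$ is a closed proper convex function. Both are deterministic.
\item $U$ is uniformly distributed on the orthogonal group.
\item $0<|\nabla f(0)|\le K$ and $|\prox_g(0)|\le K$, and $\prox_g$ is not a multiple of the identity.
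\end{enumerate}
\end{assumption}

The third item is mild. The bounds by $K$ only fix the unit of length. An arbitrarily small linear perturbation ensures $\nabla f(0)\ne0$. If $\prox_g$ is a multiple of the identity, then $x_*$ does not depend on $U$ at all.

A constraint $UAx+Bz=c$, with $A$ invertible and $B$ of full column rank, reduces to \eqref{problem} in the variables $Ax$ and $c-Bz$. Thus we consider the class of problems of \cite{Jordan,FB}, with the two blocks placed in random relative position.

For parameters $p\in[0,1]$ and $\rho\in[m,L]$, let $X(\xi)$ be the unique $x$ with $(1-p)x+\frac p\rho\nabla f(x)=\xi$, and put
\begin{equation}\label{reflections}
R_f(\xi)=X(\xi)-\tfrac1\rho\nabla f(X(\xi)),\qquad
R_g(\zeta)=\prox_{g/\rho}(\zeta)-p\zeta .
\end{equation}
The scheme we analyze is Algorithm~\ref{ADMM}.

\begin{algorithm}
\caption{Over-relaxed ADMM with two penalties (parameters $p$, $\rho$, $\sigma_f$)}\label{ADMM}
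\begin{algorithmic}[1]
\STATE Draw $\xi_0\sim N(0,\sigma_f^2I)$, independently of $U$
\FOR{$t=0,1,2,\dots$}
\STATE $x_t=X(\xi_t)$, \quad $\zeta_t=UR_f(\xi_t)$
\STATE $z_t=\prox_{g/\rho}(\zeta_t)$, \quad $\xi_{t+1}=U^TR_g(\zeta_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $p=1/2$ this is the over-relaxed ADMM of \cite{FB} with relaxation $\alpha=2$ and penalty $\rho$. For $0<p<1$ the $x$-update has penalty $\lambda=\rho(1-p)/p$ and the $z$-update has penalty $\rho$. Equivalently, one moves the term $\frac{\rho-\lambda}4\|\cdot\|^2$ from $f$ to $g$, which leaves \eqref{problem} unchanged, and runs ADMM with $\alpha=2$ and the single penalty $(\lambda+\rho)/2$.

The analyses in \cite{Jordan,FB,GB} tune ADMM for the hardest problem with a given $\kappa$. A user, however, has one particular pair $f,g$. For that pair, momentum, adaptive penalties, relaxation beyond $\alpha=2$, or an unrelated method might do far better.

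What is the best algorithm for a given $f$ and $g$, and how fast is it? We answer both questions under Assumption~\ref{assumption}. A scalar recursion produces numbers $e_t$ such that, as $n\to\infty$, no algorithm has squared error below $e_t$ after $t$ rounds of products with $U$ and $U^T$ (Theorem~\ref{optimal}). With constant parameters, Algorithm~\ref{ADMM} has squared error $2e_t$, and a smoothed version of it has squared error $e_t$ (Theorem~\ref{upper}).

\section{Main results}

Our point of departure is the following worst-case bound. We use it only for comparison.

\begin{theorem}[See \cite{FB}]\label{worst}
Let $0<\alpha<2$ and $\rho=\rho_0\sqrt{mL}$. For every orthogonal $U$, over-relaxed ADMM with the single penalty $\rho$ converges linearly on \eqref{problem}, with rate at most $1-\alpha/(1+\max(\rho_0,\rho_0^{-1})\sqrt\kappa)$.
\end{theorem}

The infimum of this bound over the parameters is
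\begin{equation}\label{twc}
\twc=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{equation}
In \cite{FB}, near-optimality is inferred from Nesterov's lower bound, which concerns gradient oracles. A lower bound of order $\sqrt\kappa$ for proximal oracles is proved in \cite{WS}. Neither says anything about a given pair $f,g$. Indeed, Zhang and White \cite{ZW} observed that Krylov acceleration of ADMM needs only about $\kappa^{1/4}$ iterations on many random problems.

Algorithm~\ref{ADMM} itself is not new. Quadratic terms are transferred between $f$ and $g$ in \cite{BR} to improve worst-case rates. With our tuning, the scheme is the stationary form of orthogonal, or vector, approximate message passing \cite{MaPing,VAMP}, whose relation to Peaceman--Rachford splitting is noted in \cite{Manoel}. The Gaussian behavior of its iterates is established in \cite{VAMP,Plugin} and applied to penalized regression in \cite{GAK,LiSur}. The conditioning method and the proof of convergence through a covariance recursion come from \cite{Bolthausen,DM}. Our upper bound follows these works.

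Our main contribution is the matching lower bound. The closest results are \cite{CMW,MW,DLM}. They show that message passing is optimal for estimating a planted signal, among iterations with regular update maps. Optimal average-case gradient methods for quadratics are derived in \cite{PS}, and lower bounds against all matrix-vector algorithms are proved in \cite{SER,BHSW} for problems of linear algebra. Here there is no planted signal, the functions are general, and the competing algorithm is only required to be measurable. The key new step is Lemma~\ref{deconv}.

We first fix notation. The letter $W$ always denotes a standard Gaussian vector in $\mathbb{R}^n$. We choose $p,\rho$ and $\sigma_f,\sigma_g>0$ to solve
\begin{subequations}\label{tuning}
\begin{align}
\E\ip W{R_f(\sigma_fW)}&=0, & \E|R_f(\sigma_fW)|^2&=\sigma_g^2,\label{tunef}\\
\E\ip W{R_g(\sigma_gW)}&=0, & \E|R_g(\sigma_gW)|^2&=\sigma_f^2.\label{tuneg}
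\end{align}
\end{subequations}
These four scalar equations do not involve $U$.

Let $h:\mathbb{R}^n\to\mathbb{R}^n$ be Lipschitz, with Jacobian $Dh$. Let $G,G'\sim N(0,aI)$ be jointly Gaussian with cross-covariance $cI$. The Hermite expansion gives
\begin{equation}\label{mehler}
\Gamma_{y,a}(c):=\E\ip{h(y+G)}{h(y+G')}=\sum_{k\ge0}b_k(c/a)^k,\qquad b_k\ge0,
\end{equation}
where $\sum_kb_k=\E|h(y+G)|^2$ and $\sum_kkb_k/a=\frac1n\E\|Dh(y+G)\|_F^2$. For $0\le v\le\sigma^2$ define
\begin{equation}\label{psi}
\Psi_{h,\sigma}(v)=\Gamma_{0,\sigma^2}(\sigma^2)-\Gamma_{0,\sigma^2}(\sigma^2-v)
=\E\,\Var_W h\big(\sqrt{\sigma^2-v}\,W_0+\sqrt v\,W\big).
\end{equation}
Here $W_0$ is independent of $W$, and $\Var_W$ is the variance over $W$ in the norm $|\cdot|$. For $v>\sigma^2$ put $\Psi_{h,\sigma}(v)=\Psi_{h,\sigma}(\sigma^2)$. By \eqref{mehler}, this function is nondecreasing and concave. It vanishes at $0$, where its slope is $\frac1n\E\|Dh(\sigma W)\|_F^2$.

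Abbreviate $\Psi_f=\Psi_{R_f,\sigma_f}$ and $\Psi_g=\Psi_{R_g,\sigma_g}$, and let $\gamma_f,\gamma_g$ be their slopes at $0$. The error sequence and its rate are
\begin{equation}\label{recursion}
v_0=\sigma_f^2,\quad v_t'=\Psi_f(v_t),\quad v_{t+1}=\Psi_g(v_t'),\qquad
e_t=v_t+p^2v_t',\qquad \tau=\sqrt{\gamma_f\gamma_g}.
\end{equation}
We have $X(\xi)=\xi+pR_f(\xi)$. In $\Psi_{X,\sigma_f}$ the cross term vanishes by \eqref{tunef}, so
\begin{equation}\label{et}
e_t=\Psi_{X,\sigma_f}(v_t).
\end{equation}

A deterministic map $h$ is called \emph{regular} if $|h(0)|$ and its Lipschitz constant are bounded independently of $n$. The maps $X,R_f,R_g$ are regular, uniformly in $p$ and $\rho$.

\begin{theorem}\label{explicit}
The system \eqref{tuning} has a solution with $p\in[0,1]$, $\rho\in[m,L]$ and $\sigma_f,\sigma_g>0$. For every such solution, $\sigma_f$ and $\sigma_g$ are bounded in terms of $m,L,K$, and
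\begin{equation}\label{rate}
e_{t+1}\le\tau^2e_t,\qquad \tau\le\twc .
\end{equation}
The first inequality is an equality if $\nabla f$ and $\prox_g$ are affine.
\end{theorem}

\begin{proof}
Almost everywhere,
\begin{equation}\label{jacobians}
DX=M^{-1},\qquad DR_f=(I-H/\rho)M^{-1},\qquad DR_g=P-pI .
\end{equation}
Here $H$ is the Hessian of $f$ at $X(\xi)$, $M=(1-p)I+pH/\rho$, and $P$ is the Jacobian of $\prox_{g/\rho}$. They satisfy $mI\preceq H\preceq LI$ and $0\preceq P\preceq I$. We also use Gaussian integration by parts, $\E\ip W{h(\sigma W)}=\frac\sigma n\E\tr Dh(\sigma W)$.

\emph{A priori bound.} Let $S^2=\E|R_f(\sigma_fW)|^2$. Suppose that \eqref{tuning} holds with $\sigma_g=S$ relaxed to $\sigma_g\le S$. For $\xi=\sigma_fW$ and $\zeta=\sigma_gW$ put
\begin{align*}
x&=\xi+pR_f(\xi), & u&=\rho\big(\xi-(1-p)R_f(\xi)\big),\\
z&=R_g(\zeta)+p\zeta, & w&=\rho\big((1-p)\zeta-R_g(\zeta)\big).
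\end{align*}
Then $u=\nabla f(x)$ and $w\in\partial g(z)$. The cross terms have mean zero, so $\E|z|^2\le\E|x|^2$, $\E|w|^2\le\E|u|^2$, and
\[
\E\ip xu+\E\ip zw=\rho p(1-p)(\sigma_g^2-S^2)\le0 .
\]
Let $r^2=\E|x|^2$, so that $(\E|u|^2)^{1/2}\le K+Lr$. Strong convexity gives $\E\ip xu\ge mr^2-Kr$. The point $z^\circ=\prox_g(0)$ satisfies $-z^\circ\in\partial g(z^\circ)$. Hence $\ip{z-z^\circ}{w+z^\circ}\ge0$, and so $\E\ip zw\ge-K(r+K+Lr)$. Together these inequalities bound $r$. Therefore $\sigma_f$ and $S$ are at most a constant $C_0(m,L,K)$.

\emph{Existence.} Fix $C_1>C_0$. Given $(\rho,\sigma_g)\in[m,L]\times(0,C_1]$, equations \eqref{tuneg} determine $p=\frac1n\E\tr P\in[0,1]$ and then $\sigma_f$. We have $\sigma_f\le C_2$ for a constant $C_2$, and $\sigma_f>0$ because $R_g\not\equiv0$.

Since $\nabla f(0)\neq0$, we have $R_f(0)\ne0$. Thus $S$ is a positive continuous function of $(p,\rho,\sigma_f)\in[0,1]\times[m,L]\times[0,C_2]$. Let $\varepsilon\in(0,C_1]$ be a lower bound for it, possibly depending on $n$. Put
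\[
\rho^+=\frac{\E\ip W{\nabla f(X(\sigma_fW))}}{\E\ip W{X(\sigma_fW)}}
=\frac{\E\tr HM^{-1}}{\E\tr M^{-1}}\in[m,L].
\]
The continuous map $(\rho,\sigma_g)\mapsto(\rho^+,\min(S,C_1))$ sends $[m,L]\times[\varepsilon,C_1]$ into itself. By Brouwer's theorem it has a fixed point. There $\rho^+=\rho$, which is the first equation in \eqref{tunef}, and $\sigma_g\le S$. The a priori bound gives $S<C_1$, so $\sigma_g=S$.

\emph{Rate.} A centered random variable with values in $[-a,b]$ has second moment at most $ab$. By \eqref{tuning}, a uniformly chosen eigenvalue of $DR_f(\sigma_fW)$ is centered, and so is one of $DR_g(\sigma_gW)$. Thus \eqref{jacobians} gives
\begin{equation}\label{gammas}
\gamma_g\le p(1-p),\qquad
\gamma_f\le\frac{(L-\rho)(\rho-m)}{((1-p)\rho+pL)((1-p)\rho+pm)} .
\end{equation}
The numerator is at most $\rho(\sqrt L-\sqrt m)^2$. The denominator is positive and at least $p(1-p)\rho(\sqrt L+\sqrt m)^2$. Hence $\tau\le\twc$.

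Finally, concavity gives $\Psi_f(v)\le\gamma_fv$ and $\Psi_g(v)\le\gamma_gv$. Therefore $v_{t+1}\le\tau^2v_t$ and $v_{t+1}'\le\tau^2v_t'$. By \eqref{tuning} we always have $v_t\le\sigma_f^2$ and $v_t'\le\sigma_g^2$. On these ranges $\Psi_f$ and $\Psi_g$ are linear when the maps are affine.
\end{proof}

From now on we fix a solution of \eqref{tuning}. Limits are taken as $n\to\infty$, with the number of iterations fixed, along an arbitrary sequence of problems satisfying Assumption~\ref{assumption}. The results are therefore uniform in $f$ and $g$. We write $o_P(1)$ for a quantity tending to zero in probability, and $a\simeq b$ for $|a-b|=o_P(1)$. Distances and unit vectors refer to $|\cdot|$. We need three lemmas.

\begin{lemma}\label{concentration}
Let $W_1,\dots,W_N$ be independent, with $N$ fixed. Let $\cY$ be a random subspace of dimension $o(n)$ independent of them, and let $h_1,h_2$ be regular. For
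\begin{equation}\label{form}
a_i=y_i+\sum_j\theta_{ij}W_j,\qquad y_i\in\cY,
\end{equation}
we have $\ip{h_1(a_1)}{h_2(a_2)}\simeq\E_W\ip{h_1(a_1)}{h_2(a_2)}$, uniformly over bounded $|y_i|$ and $\theta_{ij}$.
\end{lemma}

\begin{proof}
Condition on $\cY$. For fixed $y_i$ and $\theta_{ij}$, the quantities $|h_1(a_1)\pm h_2(a_2)|$ are $O(n^{-1/2})$-Lipschitz functions of the Gaussian coordinates. Each has variance $O(1/n)$ and deviates from its mean by $\varepsilon$ with probability at most $2e^{-c\varepsilon^2n}$. The parameters have an $\varepsilon$-net with $e^{o(n)}$ points. On the event $\max_j|W_j|\le2$, these quantities and their means are uniformly Lipschitz in the parameters. A union bound and polarization finish the proof.
\end{proof}

By uniformity, we may apply the lemma with $y_i$ and $\theta_{ij}$ that depend on the $W_j$, provided they are bounded in probability. They are then held fixed inside $\E_W$. All representations of the form \eqref{form} are understood in this way.

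The next lemma concerns a vector that is nearly Gaussian and is also the sum of a known part $y$ and Gaussian noise. For the two quantities we need, $y$ behaves as if it were Gaussian too, however it was produced.

\begin{lemma}\label{deconv}
Let $\sigma>0$ be deterministic and bounded. Suppose that $|\xi|^2\simeq\sigma^2$ and that $\xi$ has two representations of the form \eqref{form},
\[
\xi\simeq\sum_j\theta_jW_j\qquad\text{and}\qquad \xi\simeq y+\sum_j\tilde\theta_j\tilde W_j ,
\]
with arbitrary dependence between them. Let $v=\min(\sigma^2,\sum_j\tilde\theta_j^2)$. Then $v\simeq\sum_j\tilde\theta_j^2$, and for every regular $h$:
\begin{enumerate}
\item[(a)] $\Var_Wh(y+\sqrt v\,W)\simeq\Psi_{h,\sigma}(v)$;
\item[(b)] if $\E\ip W{h(\sigma W)}=0$, then $\E_W\ip W{h(y+\sqrt v\,W)}\simeq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{concentration} gives $\sigma^2\simeq\sum_j\theta_j^2\simeq|y|^2+\sum_j\tilde\theta_j^2$, which proves the first claim.

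Fix $\delta\in(0,1)$. Let $W',W''$ be independent of each other and of everything else, and put $W^r=rW'+\sqrt{1-r^2}\,W''$. Evaluate $\ip{h(\xi+\delta W')}{h(\xi+\delta W^r)}$ by Lemma~\ref{concentration}, once with each representation. Uniformly in $r\in[0,1]$, this gives
\begin{equation}\label{twoways}
\Gamma_{y,v+\delta^2}(v+r\delta^2)\simeq\Gamma_{0,\sigma^2+\delta^2}(\sigma^2+r\delta^2).
\end{equation}
Now consider
\[
\Delta(\omega)=\Gamma_{y,v+\delta^2}\big((v+\delta^2)\omega\big)
-\Gamma_{0,\sigma^2+\delta^2}\big(\sigma^2-v+(v+\delta^2)\omega\big).
\]
Since $v\le\sigma^2$, the series \eqref{mehler} show that $\Delta$ is analytic in the complex unit disc and continuous on its closure. With probability tending to one, it is bounded there by a constant $C$ independent of $n$. We may take $C\ge\sigma^2$. By \eqref{twoways}, $\Delta\simeq0$ uniformly on the fixed interval $[C/(C+\delta^2),1]$.

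A uniformly bounded sequence of analytic functions on the disc that tends to zero on an interval also tends to zero at the origin. This follows from Montel's theorem and the identity theorem. Hence $\Delta(0)\simeq0\simeq\Delta(1)$. Subtracting, we obtain
\[
\Var_Wh\big(y+\sqrt{v+\delta^2}\,W\big)\simeq
\E_{W_0}\Var_Wh\big(\sqrt{\sigma^2-v}\,W_0+\sqrt{v+\delta^2}\,W\big).
\]
The two sides are within $O(\delta)$ of those in (a). Since $\delta$ is arbitrary, (a) follows.

For (b), evaluate $\ip{W'}{h(\xi+\delta W')}$ in the same two ways:
\[
\frac{\delta}{\sqrt{v+\delta^2}}\,\E_W\ip W{h(y+\sqrt{v+\delta^2}\,W)}\simeq
\frac{\delta}{\sqrt{\sigma^2+\delta^2}}\,\E\ip W{h(\sqrt{\sigma^2+\delta^2}\,W)} .
\]
The expectation on the right is $O(\delta)$ by hypothesis. As $v\le\sigma^2$, the expectation on the left is $O(\delta)+o_P(1)$. It differs from the one in (b) by $O(\delta)$.
\end{proof}

We now describe the competitors of ADMM. A \emph{$t$-round algorithm} knows $f$ and $g$, and may use private randomness and any measurable computation. In each round it chooses a batch of at most $k_n=o(n)$ vectors and receives their products with $U$. It then chooses another such batch and receives their products with $U^T$. After $t$ rounds it outputs a vector $\hat x$. Some limit on $k_n$ is necessary, since $n$ products reveal $U$.

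The iterate $x_t$ of Algorithm~\ref{ADMM} is computed in $t$ rounds with $k_n=1$. A subgradient of $g(U\,\cdot)$, or its proximal map with any penalty, costs one round. The class therefore contains GD, accelerated proximal gradient methods, ADMM with adaptive $\alpha$ and $\rho$, and their Krylov and Anderson accelerations. Methods that work in the variable $z$ fit with one extra round.

Stop such an algorithm before or after any batch. Let $\cF$ be generated by its private randomness and the answers so far. Let $\cA$ be the span of the vectors submitted to $U$ and the vectors returned by $U^T$, and let $\cB=U\cA$. Both subspaces are $\cF$-measurable. We use the standard conditioning property of the uniform distribution (see \cite{VAMP}): given $\cF$, the restriction of $U$ to $\cA^\perp$ is a uniformly random isometry onto $\cB^\perp$.

The idea is to let the competitor go first. We then run Algorithm~\ref{ADMM} on the same $U$, from an independent start, in order to locate the solution.

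\begin{lemma}\label{representation}
Fix $T$. On an extension of the probability space there are independent vectors $W_0,\dots,W_T,W_0',\dots,W_T'$, independent of $\cF$, such that for $t\le T$
\begin{equation}\label{rep}
\xi_t\simeq y_t+\sum_{j\le t}\theta_{tj}W_j,\qquad
\zeta_t\simeq y_t'+\sum_{j\le t}\theta_{tj}'W_j',\qquad y_t\in\cA,\quad y_t'\in\cB ,
\end{equation}
with $\theta_{t0}=0$ for $t\ge1$. Moreover, $|\xi_t|^2\simeq\sigma_f^2$ and $|\zeta_t|^2\simeq\sigma_g^2$.
\end{lemma}

\begin{proof}
Write $\xi_0=\sigma_fW_0$, and reveal $U$ one direction at a time as Algorithm~\ref{ADMM} runs. Suppose that $U$ is known on a subspace $\cA'\supseteq\cA$ when $UR_f(\xi_t)$ is requested. Choose a unit vector $a_t\perp\cA'$ with $R_f(\xi_t)\in\cA'+\mathbb{R}a_t$. Given the past, $Ua_t$ is uniform on the unit sphere of $(U\cA')^\perp$.

Supplying an independent radius and an independent Gaussian component in $U\cA'$, we obtain a vector $W_t'$, independent of the past, whose normalized projection on $(U\cA')^\perp$ is $Ua_t$. The added randomness is independent of $U$, so the conditioning property persists. Since $\dim\cA'=o(n)$, we have $Ua_t\simeq W_t'$. In the same way, the request for $U^TR_g(\zeta_t)$ adds to the known subspace an orthogonal unit vector $\tilde a_{t+1}\simeq W_{t+1}$.

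Assume \eqref{rep} for $\xi_t$ and $|\xi_t|^2\simeq\sigma_f^2$. Both hold at $t=0$. Expand $R_f(\xi_t)$ along $\cA$ and the orthonormal vectors $a_j,\tilde a_j$, and apply $U$:
\begin{equation}\label{expand}
\zeta_t=y_t'+\sum_{j=0}^t\ip{a_j}{R_f(\xi_t)}\,Ua_j+\sum_{j=1}^t\ip{\tilde a_j}{R_f(\xi_t)}\,U\tilde a_j,\qquad y_t'\in\cB .
\end{equation}
By regularity, all coefficients and $|y_t'|$ are bounded in probability. To obtain \eqref{rep} for $\zeta_t$, we must show that the last sum is negligible. With $v=\sum_j\theta_{tj}^2$, Lemma~\ref{concentration} gives
\begin{equation}\label{onsager}
\ip{\tilde a_j}{R_f(\xi_t)}\simeq\frac{\theta_{tj}}{\sqrt v}\,\E_W\ip W{R_f(y_t+\sqrt v\,W)},
\end{equation}
where the right side is read as $0$ if $v=0$.

First take the competitor that asks for no products. Then $y_t=0$ and $v\simeq\sigma_f^2$. By \eqref{tunef}, the quantity \eqref{onsager} is $o_P(1)$, and $|\zeta_t|^2=|R_f(\xi_t)|^2\simeq\sigma_g^2$. The step from $\zeta_t$ to $\xi_{t+1}$ is the same, with $U^T$ and \eqref{tuneg}. It expresses $\xi_{t+1}$ through $\tilde a_1,\dots,\tilde a_{t+1}$, so $W_0$ does not appear. This proves the lemma for that competitor.

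Now take any competitor. The iterates do not depend on it, so the case just proved supplies their norms and the first representation required in Lemma~\ref{deconv}. The induction hypothesis supplies the second. By part (b) of that lemma, \eqref{onsager} is again $o_P(1)$. The same applies to $R_g(\zeta_t)$, and the induction goes through.
\end{proof}

We can now compute the error of Algorithm~\ref{ADMM}. We treat a smoothed version of it at the same time. Write $h^{[v]}(\xi)=\E\,h(\xi+\sqrt v\,W)$ and set
\begin{equation}\label{smoothed}
\bar\xi_0=0,\qquad \bar\zeta_t=UR_f^{[v_t]}(\bar\xi_t),\qquad
\bar\xi_{t+1}=U^TR_g^{[v_t']}(\bar\zeta_t),\qquad \bar x_t=X^{[v_t]}(\bar\xi_t).
\end{equation}
This also computes $\bar x_t$ in $t$ rounds with $k_n=1$.

\begin{theorem}\label{upper}
For every fixed $t\ge0$,
\[
|x_t-x_*|^2\simeq2e_t,\qquad |\bar x_t-x_*|^2\simeq e_t .
\]
In particular, $|x_t-x_*|\le\tau^t|x_0-x_*|+o_P(1)$.
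\end{theorem}

\begin{proof}
We use Lemma~\ref{representation} with $\cA=\{0\}$. We claim that for all fixed $j\ge1$ and regular $h$,
\begin{equation}\label{cauchy}
|h(\xi_t)-h(\xi_{t+j})|^2\simeq2\Psi_{h,\sigma_f}(v_t).
\end{equation}
By Lemma~\ref{concentration}, the left side may be computed as if the pair were Gaussian, with covariance given by its Gram matrix. By \eqref{psi}, it is thus enough to show $|\xi_t-\xi_{t+j}|^2\simeq2v_t$. This holds at $t=0$ because $\theta_{j0}=0$. If it holds at $t$, then \eqref{cauchy} with $h=R_f$ gives $|\zeta_t-\zeta_{t+j}|^2\simeq2v_t'$. The same argument with $R_g$ gives the claim at $t+1$.

Next we relate the iterates to the solution. Put
\[
u_*=\nabla f(x_*),\qquad \xi_*=(1-p)x_*+pu_*/\rho,\qquad \zeta_*=U(x_*-u_*/\rho).
\]
The optimality condition $-Uu_*\in\partial g(z_*)$ gives
\begin{equation}\label{fixed}
x_*=X(\xi_*),\qquad\zeta_*=UR_f(\xi_*),\qquad\xi_*=U^TR_g(\zeta_*).
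\end{equation}
Let $u_T=\nabla f(x_T)$ and $d=\xi_{T+1}-\xi_T$. By \eqref{reflections}, $d=U^Tz_T-x_T$ and $-U(u_T+\rho d)\in\partial g(z_T)$. Monotonicity of $\partial g$ gives
\[
\ip{u_T-u_*+\rho d}{x_T-x_*+d}\le0 .
\]
Hence $m|x_T-x_*|\le(L+\rho)|d|$, and so $|\xi_T-\xi_*|\le\kappa|x_T-x_*|\le2\kappa^2|d|$. Since $|d|^2\simeq2v_T\le2\sigma_f^2\twc^{2T}$, we conclude that
\begin{equation}\label{close}
|\xi_T-\xi_*|+|\zeta_T-\zeta_*|\le C\twc^T+o_P(1),
\end{equation}
with $C$ independent of $T$ and $n$. Take $h=X$ and $T=t+j$ in \eqref{cauchy}, and let $T\to\infty$ after $n\to\infty$. By \eqref{et}, this gives $|x_t-x_*|^2\simeq2e_t$. The last assertion of the theorem follows from \eqref{rate}.

For \eqref{smoothed}, the equations \eqref{tunef} and \eqref{psi} imply
\[
\E\big\langle W,R_f^{[v_t]}\big(\sqrt{\sigma_f^2-v_t}\,W\big)\big\rangle=0,\qquad
\E\big|R_f^{[v_t]}\big(\sqrt{\sigma_f^2-v_t}\,W\big)\big|^2=\sigma_g^2-v_t',
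\]
and likewise for $g$. Apart from regularity, these are the only properties used in the case $\cA=\{0\}$ of Lemma~\ref{representation}. We may therefore continue that induction through the products in \eqref{smoothed}. All iterates of both schemes are then, up to $o_P(1)$, linear combinations of one finite family of independent Gaussian vectors.

We claim that $|\bar\xi_t|^2\simeq\ip{\bar\xi_t}{\xi_{t+j}}\simeq\sigma_f^2-v_t$. This is trivial at $t=0$. If it holds at $t$, Lemma~\ref{concentration} lets us replace $(\bar\xi_t,\xi_{t+j})$ by $(G,G+\sqrt{v_t}\,W)$, where $G\sim N(0,(\sigma_f^2-v_t)I)$ is independent of $W$. Now $h^{[v_t]}(G)$ is the conditional mean of $h(G+\sqrt{v_t}\,W)$ given $G$. Taking $h=R_f$ gives
\[
|\bar\zeta_t|^2\simeq\ip{\bar\zeta_t}{\zeta_{t+j}}\simeq\sigma_g^2-v_t' ,
\]
and the same step for $g$ proves the claim at $t+1$. Taking $h=X$ gives $|\bar x_t-x_{t+j}|^2\simeq e_t$. Let $j\to\infty$ and use \eqref{close}.
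\end{proof}

Our main theorem states that the error $e_t$ cannot be improved.

\begin{theorem}\label{optimal}
For every fixed $t\ge0$, the output of every $t$-round algorithm satisfies
\[
|\hat x-x_*|^2\ge e_t-o_P(1).
\]
Consequently,
\[
|x_t-x_*|\le\sqrt2\,|\hat x-x_*|+o_P(1),\qquad
|\bar x_t-x_*|\le|\hat x-x_*|+o_P(1).
\]
\end{theorem}

\begin{proof}
Stop the algorithm before or after any batch, and let $\cF,\cA,\cB$ be as above. We first show that for every regular $h$ and every $\cF$-measurable subspace $\cY$ of dimension $o(n)$,
\begin{subequations}\label{key}
\begin{align}
\dist(h(\xi_*),\cY)^2&\ge\Psi_{h,\sigma_f}\big(\dist(\xi_*,\cA)^2\big)-o_P(1),\label{keyf}\\
\dist(h(\zeta_*),\cY)^2&\ge\Psi_{h,\sigma_g}\big(\dist(\zeta_*,\cB)^2\big)-o_P(1).\label{keyg}
\end{align}
\end{subequations}
Fix $T$, write $\xi_T$ as in \eqref{rep}, and let $v=\sum_j\theta_{Tj}^2$. The $W_j$ are independent of $\cA$, so their projections on $\cA$ are $o_P(1)$. Hence $\dist(\xi_T,\cA)^2\simeq v$.

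Let $y$ be the point of $\cY$ nearest to $h(\xi_T)$. Its norm is bounded in probability. Lemma~\ref{concentration}, applied with the subspace $\cA+\cY$, and Lemma~\ref{deconv}(a) give
\[
|h(\xi_T)-y|^2\simeq\E_W|h(y_T+\sqrt v\,W)-y|^2\ge\Var_Wh(y_T+\sqrt v\,W)\simeq\Psi_{h,\sigma_f}(v).
\]
This is \eqref{keyf} with $\xi_T$ in place of $\xi_*$. Both $h$ and $\Psi_{h,\sigma_f}$ are Lipschitz uniformly in $n$. So \eqref{close} lets us pass to $\xi_*$ by sending $T\to\infty$. The proof of \eqref{keyg} is the same.

Let $\cA_s$ be the subspace $\cA$ after $s$ rounds. We show by induction that
\begin{equation}\label{induction}
\dist(\xi_*,\cA_s)^2\ge v_s-o_P(1).
\end{equation}
For $s=0$ the left side is $|\xi_*|^2\simeq\sigma_f^2$.

Suppose that \eqref{induction} holds for $s$. The next batch submitted to $U$ enlarges $\cA_s$ to a subspace $\cA^+$, which is determined before the answers arrive. We may thus take $\cY=\cA^+$ and $h=R_f$ in \eqref{keyf}. Using \eqref{fixed} and the monotonicity of $\Psi_f$, we get
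\[
\dist(\zeta_*,U\cA^+)^2=\dist(R_f(\xi_*),\cA^+)^2\ge v_s'-o_P(1).
\]
After these answers, $\cB=U\cA^+$. The batch submitted to $U^T$ enlarges it to a subspace $\cB^+$, again determined before its answers arrive, and $\cA_{s+1}=U^T\cB^+$. By \eqref{fixed} and \eqref{keyg},
\[
\dist(\xi_*,\cA_{s+1})^2=\dist(R_g(\zeta_*),\cB^+)^2\ge v_{s+1}-o_P(1).
\]
This proves \eqref{induction}.

Finally, apply \eqref{keyf} after round $t$, with $h=X$ and $\cY$ the span of $\hat x$. By \eqref{et}, $|\hat x-x_*|^2\ge e_t-o_P(1)$. The remaining statements follow from Theorem~\ref{upper}.
\end{proof}

When $f$ is quadratic, the tuning and the rate can be read off from its spectrum. Let $h_1,\dots,h_n$ be the eigenvalues of its Hessian $H$. For $0<p<1$ define $\lambda>0$ and $\tau_H(p)\ge0$ by
\begin{equation}\label{dof}
J_i=\frac{h_i}{h_i+\lambda},\qquad \frac1n\sum_iJ_i=p,\qquad
\tau_H(p)^2=\frac{\frac1n\sum_i(J_i-p)^2}{p(1-p)} .
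\end{equation}

\begin{corollary}\label{quadratic}
Let $f$ be quadratic, let $g$ be arbitrary, and let $p$ be given by \eqref{tuning}. If $p\in\{0,1\}$, then $\tau=0$. Otherwise the two penalties are $\lambda$ and $\rho=\lambda p/(1-p)$, and $\tau\le\tau_H(p)$, with equality for polyhedral $g$. For every spectrum in $[m,L]$, these functions of $p$ satisfy
\begin{equation}\label{sumrule}
\frac{\tau_H^2}{1-\tau_H^2}=-p(1-p)\frac{d\log\rho}{dp},\qquad
\int_0^1\frac{dp}{1-\tau_H(p)^2}\le1+\frac{\log\kappa}4 .
\end{equation}
\end{corollary}

\begin{proof}
The case $p\in\{0,1\}$ follows from \eqref{gammas}. Otherwise put $\lambda=\rho(1-p)/p$. By \eqref{jacobians}, the eigenvalues of $DR_f$ are $(p-J_i)/(p(1-p))$. Thus \eqref{tunef} forces the $J_i$ to have mean $p$, and $\gamma_f=\tau_H^2/(p(1-p))$. We have $\gamma_g\le p(1-p)$, with equality when $P$ is almost everywhere a projection. This is the case for polyhedral $g$.

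Next, $dp/d\log\lambda=-\frac1n\sum_iJ_i(1-J_i)=-p(1-p)(1-\tau_H^2)$. Differentiating $\log\rho=\log\lambda+\log\frac p{1-p}$ gives the identity in \eqref{sumrule}. The number $\rho$ is the mean of the $h_i$ with weights proportional to $1/(h_i+\lambda)$, so it stays in $[m,L]$. Integrating the identity and using $p(1-p)\le1/4$ gives the inequality.
\end{proof}

So for any spectrum and most values of $p$, the number of iterations per digit is $O(1+\log\kappa)$, where Theorem~\ref{worst} guarantees $O(\sqrt\kappa)$.

We turn to the comparison with GD. Let $g$ be the indicator of an affine subspace of dimension $pn$. Then \eqref{tuneg} returns this same $p$. As in \cite{FB}, we eliminate the constraint and apply GD to the restriction $F$ of $f(U^T\cdot)$ to that subspace. With the best constant step size its rate is $1-2/(1+\kappa_F)$, where $\kappa_F$ is the condition number of $F$. The next theorem shows that the advantage of ADMM can be exponential, and that the classical tuning loses it.

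\begin{theorem}\label{gd}
Let $\kappa>1$, and let $f$ be quadratic with $h_i=m\kappa^{(i-1/2)/n}$. Then for every $g$,
\[
\frac1{1-\tau^2}\le1+\frac{\kappa^{1/(2n)}}4\log\kappa .
\]
If $g$ is the indicator of an affine subspace of dimension $pn$, with $0<p<1$, then
\[
\kappa_F\ge\frac{(1-1/\kappa)\,\kappa^p}{\log\kappa}-o_P(1).
\]
For this $g$, ADMM with the single penalty $\sqrt{mL}$ and any $\alpha\in(0,2]$ needs at least $\frac14\kappa^{p-1/2-1/n}$ iterations to halve the error of its state from some starting point.
\end{theorem}

\begin{proof}
Put $J(h)=h/(h+\lambda)$ and $D=J(L)-J(m)\le1$. We have $dJ/d\log h=J(1-J)$, and $\log(J(1-J))$ is $1$-Lipschitz in $\log h$. Comparing the sum with an integral,
\[
\frac1n\sum_iJ_i(1-J_i)\ge\frac{\kappa^{-1/(2n)}D}{\log\kappa},
\qquad\text{while}\qquad
\frac1n\sum_i(J_i-p)^2\le\frac{D^2}4 .
\]
The ratio of the second sum to the first is $\tau_H^2/(1-\tau_H^2)$. Corollary~\ref{quadratic} now gives the first claim.

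Let $\mathcal V$ be the direction space of the affine subspace. By counting dimensions, $\mathcal V$ contains a unit vector $a$ in the span of the $(1-p)n+1$ lowest eigenvectors of $UHU^T$. Their eigenvalues are at most $h_*=m\kappa^{1-p+1/n}$. So the least curvature of $F$ is at most $h_*$. Its largest curvature is at least the curvature along a fixed unit vector of $\mathcal V$. That curvature is $\simeq\frac1n\sum_ih_i\simeq m(\kappa-1)/\log\kappa$, which gives the second claim.

With a single penalty $\rho$, the state of ADMM is the argument of $\prox_{g/\rho}$. Each step multiplies its error by the nonexpansive matrix $Q=(1-\frac\alpha2)I+\frac\alpha2Q_1Q_2$. Here $Q_1=U(\rho I-H)(\rho I+H)^{-1}U^T$, and $Q_2$ is the reflection in $\mathcal V$. Since $Q_2a=a$, we have $|a-Qa|\le2h_*/\rho$. Hence $|Q^ta|\ge1-2th_*/\rho$. Take $\rho=\sqrt{mL}$.
\end{proof}

\section{Numerical Illustrations}

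We evaluate the formulas above for three spectra, in the limit $n\to\infty$. No simulations are involved. A rate $\tau$ corresponds to $\log10/\log(1/\tau)$ iterations per digit of accuracy.

\emph{Two eigenvalues.} Let half of the $h_i$ equal $m$ and half equal $L$, and let $g$ be the indicator of an affine subspace of dimension $n/2$. Then $p=1/2$, and \eqref{dof} gives $\lambda=\rho=\sqrt{mL}$ and $\tau=\twc$. The optimal tuning and rate of \cite{FB} are thus a special case of ours, and the bound $\tau\le\twc$ is attained.

\emph{Gaussian least squares.} Consider $\frac12\|Az-b\|^2+g(z)$. Here $A\in\mathbb{R}^{N\times n}$ has independent centered Gaussian entries of variance $1/N$, with $n/N\to c\in(0,1)$, and $b\neq0$ is deterministic with $\|b\|^2=O(n)$. The matrix of right singular vectors of $A$ can be taken uniform and independent of the other factors. Conditionally on those factors, the problem has the form \eqref{problem}.

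The Marchenko--Pastur equation for $s=\lim\frac1n\sum_i(h_i+\lambda)^{-1}$ reads $1/s=1-c+c\lambda s+\lambda$. Since $p=1-\lambda s$, it gives $\rho=1-cp$. By \eqref{sumrule},
\[
\tau_H(p)^2=\frac{cp(1-p)}{1-cp^2}\le\frac12,\qquad\text{whereas}\qquad\twc=\sqrt c .
\]
Each iteration at least halves the limiting squared error. This holds for the $\ell_1$ norm, total variation, the nuclear norm, and every other $g$ allowed by Assumption~\ref{assumption}, however close $c$ is to $1$. For $c=0.99$ this is at most $7$ iterations per digit, against about $458$ from Theorem~\ref{worst}.

\emph{A spectrum spread over many scales.} Take the spectrum of Theorem~\ref{gd} with $\kappa=10^8$. Then $\tau\le0.907$ for every $g$, which is at most $24$ iterations per digit. Theorem~\ref{worst} guarantees about $11{,}500$. On an affine subspace with $p=3/4$, the rate of optimally tuned GD corresponds to more than $62{,}000$.

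\section{Conclusion}

For a smooth, strongly convex $f$ and a convex $g$ in random relative position, we found the least error attainable in any fixed number of rounds. Over-relaxed ADMM, with two constant penalties and a Gaussian start, is within a factor $\sqrt2$ of it at every iteration. Momentum, memory, adaptive parameters, relaxation beyond $\alpha=2$ and $o(n)$ parallel products can together gain no more than this factor.

Two limitations should be kept in mind. First, the results hold as $n\to\infty$ with $t$ and $\kappa$ fixed. They cover every fixed accuracy, but we make no claim about Algorithm~\ref{ADMM} as $t\to\infty$ at fixed $n$. Second, the cost of solving \eqref{tuning}, which needs no access to $U$, is not counted. It remains open how fast $t$ may grow with $n$, and whether a similar optimality theorem holds for three or more blocks.

\end{document}
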